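\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[numbers]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\SO}{\mathrm{SO}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\Ent}{\mathrm{Ent}}
\newcommand{\Err}{\mathrm{Err}}
\newcommand{\Adv}{\mathrm{Adv}}
\newcommand{\Deg}{\mathrm{Deg}}
\newcommand{\dist}{\mathrm{dist}}
\newcommand{\cF}{\mathcal{F}}

\title{Robustness of Bayesian Neural Networks from Symmetry Alone}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Whether Bayesian averaging protects neural networks from adversarial attacks is disputed. In this paper we determine how much protection the averaging itself provides. We assume only that the network normalises its input and that its prior is invariant under rotations of the input space. Depth, width, activations and prior variance are arbitrary, and the network need not be continuous. Let the posterior, exact or approximate, have Kullback--Leibler divergence $K$ from the prior. We prove that there is a single subspace $V$ of dimension $O(K)$ such that, at every input $x$, the predictive distribution withstands all perturbations of norm $c\,\dist(x,V)/\sqrt K$. An accurate Bayesian Neural Network (BNN) of this kind can therefore be vulnerable only if the data concentrate near a low-dimensional subspace. One wide ReLU layer removes this restriction and gives a guarantee on general data manifolds. In contrast, the individual networks drawn from the posterior are broken at relative radius $O(\sqrt{K/d})$ in dimension $d$. The order of our radius is optimal.
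\end{abstract}

\section{Introduction}

Small perturbations of an input can change the prediction of an accurate neural network \citep{szegedy}. The phenomenon depends little on the architecture. For random networks it follows from concentration of measure and the rotation invariance of the first-layer weights \citep{daniely}.

Bayesian Neural Networks (BNNs) have been proposed as a remedy. Carbone et al.\ \citep{carbone} argued that vulnerability comes from degeneracy of the data distribution, and that posterior averaging cancels the harmful gradients in a large-data, overparametrized limit. They left three questions open. Does the protection survive approximate inference? Is there a rigorous diagnostic for finite networks and finite data? Does it extend to attacks that use no gradients? The cancellation was later proved for Gaussian process limits with data on a linear subspace \citep{bortolussi}. However, Feng et al.\ \citep{feng} broke trained BNNs with standard attacks and traced the earlier positive experiments to evaluation errors. It has remained unclear what Bayesian averaging contributes to robustness.

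In this paper we show that the symmetry which makes individual networks fragile also makes their average robust. Consider any network with normalised input and a rotation-invariant prior $\Pi$. Let $Q$ be any distribution over weights with $\KL(Q\|\Pi)\le K$, and let $Q_x$ be the law of the output at $x\in\R^d$. For each $k\le d/4$ we find one subspace $V$ of dimension at most $k$ such that
\[
\TV(Q_x,Q_{x'})\le \sqrt K\left(\frac{3}{\sqrt k}+\frac{5\,\|x-x'\|}{\dist(x,V)}\right)\qquad\text{for all }x\notin V\text{ and }x'\neq0 .
\]
The network enters this bound only through $K$. It may be chaotic or discontinuous.

This answers the three questions. The bound applies to any approximate posterior and to every attack. The evidence lower bound controls both $K$ and the clean error, so it supplies the diagnostic. We also show that the protection ends where the bound says it does, which is consistent with the negative experiments of \citep{feng}.

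Our contributions are the following:
\begin{itemize}
\itemsep0em
\item A robustness theorem for all BNNs with normalised input and a rotation-invariant prior (Theorem~\ref{thm:main}). It bounds the adversarial risk by the clean error and a measure of degeneracy of the data. For noisy data it gives an $\ell_\infty$ radius with no explicit dependence on $d$.
\item An extension to general data manifolds in any input dimension, for networks that begin with a wide ReLU layer (Theorem~\ref{thm:wide}).
\item Converse results. Individual posterior draws are fragile (Theorem~\ref{thm:single}), the radius is optimal (Proposition~\ref{prop:tube}), and on some smooth tasks high evidence forces vulnerability for every rotation-invariant prior (Theorem~\ref{thm:tradeoff}).
\end{itemize}

\paragraph{Related Work}
Gal and Smith \citep{gal} give conditions under which idealised BNNs have no adversarial examples. Their conditions require the model to respect the symmetries of the data, whereas our symmetry concerns the prior alone. Other analyses proceed through Lipschitz constants \citep{blaas}, verification of the sampled networks \citep{wicker}, or spectral norms \citep{xiao}. The PAC-Bayesian bounds of \citep{viallard} transfer an empirical adversarial risk to the test distribution. We do not measure or assume robustness on the training set.

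Randomized smoothing \citep{cohen} also needs no regularity of the network. With noise of standard deviation $\sigma$ per coordinate, it certifies an $\ell_\infty$ radius of order $\sigma/\sqrt d$, and this cannot be improved for general base classifiers \citep{blum,yang}. For the Bayesian base classifiers considered here we obtain $\sigma/\sqrt K$.

Fragility is known for random networks \citep{bartlett,daniely} and for two-layer networks trained on a subspace \citep{melamed}. Theorem~\ref{thm:single} is a change-of-measure variant of Daniely's argument \citep{daniely}, and we share with it the device of inserting a random rotation. Vaintrob and H\"anni \citep{vaintrob} split mean-field posteriors with bounded Lipschitz activations into a few active directions and many lazy ones. Our Lemma~\ref{lem:cancel} is a split of a similar kind for arbitrary networks.

Our proofs use two known tools. One is the entropy increment argument behind pinning and correlation rounding \citep{montanari,raghavendra}. The other is subadditivity of entropy on the rotation group \citep{carlen,barthe}. The comparison of spherical averages in Lemma~\ref{lem:lip} is related in spirit to the equator sampling theorem of Klartag and Regev \citep{klartag}.

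\section{Isotropic Bayesian Neural Networks and Adversarial Attacks}
\label{sec:setting}

A BNN consists of a prior $\Pi$ on weights $w$ and a measurable map $f(x,w)$, defined for nonzero $x\in\R^d$ with $d\ge2$.\footnote{Weights and outputs take values in standard Borel spaces. Events defined by quantifying over perturbations are then universally measurable. Norms are Euclidean unless stated otherwise, logarithms are natural, and perturbed inputs are understood to be nonzero.} We call the BNN \emph{isotropic} if it has two properties.
\begin{itemize}
\itemsep0em
\item It normalises its input: $f(tx,w)=f(x,w)$ for all $t>0$.
\item Its prior prefers no direction: there is a measurable map $(w,U)\mapsto w^U$ such that, for each rotation $U\in\SO(d)$, the map $w\mapsto w^U$ preserves $\Pi$ and $f(x,w^U)=f(Ux,w)$.
\end{itemize}
The basic example is $f(x,w)=F(Wx/\|x\|,w')$. Here $W$ is a dense first layer with i.i.d.\ centred Gaussian entries, $w'$ collects the other weights and is independent of $W$, and $F$ is any measurable function. The map $w\mapsto w^U$ replaces $W$ by $WU$. The rows of $W$ may instead be uniform on balls or have random scales. Mixtures of isotropic BNNs with different architectures are isotropic. So are rotation-invariant Gaussian processes with continuous paths on the sphere, with the path in the role of $w$.

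An \emph{ensemble} is a distribution $Q$ over weights, such as the exact posterior or a variational approximation. Throughout, $K>0$ is an upper bound on $\KL(Q\|\Pi)$. The \emph{predictive distribution} $Q_x$ is the law of $f(x,w)$ for $w\sim Q$. We compare laws in total variation, $\TV(\mu,\nu)=\sup_A|\mu(A)-\nu(A)|$.

In classification, $f(x,w)$ is a vector of class probabilities and the Bayesian prediction is $g(x)=\langle f(x,w)\rangle_Q$, where $\langle\cdot\rangle_Q$ is expectation under $Q$. Thus $|g_y(x)-g_y(x')|\le\TV(Q_x,Q_{x'})$. For a test pair $(x,y)$, the clean error and the adversarial risk are
\[
\Err(Q)=\E\,[1-g_y(x)],\qquad
\Adv_\epsilon(Q)=\Pr\big[\,g_y(x')\le\tfrac12\text{ for some }x'\text{ with }\|x'-x\|\le\epsilon\,\big].
\]
The latter bounds the success rate of every attack of strength $\epsilon$.

Given training data $D=\{(x_i,y_i)\}_{i\le n}$, the negative evidence lower bound is
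\[
\cF(Q)=\KL(Q\|\Pi)+\sum_{i=1}^n\big\langle-\log f_{y_i}(x_i,w)\big\rangle_Q .
\]
Variational inference minimises $\cF$. For the exact posterior, $\cF$ equals the negative log marginal likelihood $-\log p(D)$.

\section{Adversarial robustness of isotropic predictive distributions}
\label{sec:main}

Under an isotropic prior, the output has the same law at all inputs. An ensemble can tell inputs apart only by breaking this symmetry, and doing so costs relative entropy. Our main result describes what a budget of $K$ allows. All proofs are given after the references. We write $P_V$ for the orthogonal projection onto $V$.

\begin{theorem}\label{thm:main}
Let $f$ be an isotropic BNN, let $\KL(Q\|\Pi)\le K$, and let $0<k\le d/4$. There is a subspace $V\subset\R^d$ with $\dim V\le k$ such that, for all $x\notin V$ and $x'\ne0$,
\begin{equation}\label{eq:main}
\TV(Q_x,Q_{x'})\le \sqrt K\left(\frac{3}{\sqrt k}+\frac{5\,\|x-x'\|}{\dist(x,V)}\right).
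\end{equation}
Moreover, $\TV(Q_x,Q_{x'})\le\sqrt{2K/k}$ for all unit vectors with $P_Vx=P_Vx'$.
\end{theorem}

Take $k$ to be a large multiple of $K$. Then every confident prediction that can be overturned by a perturbation of norm $\epsilon$ occurs within distance $O(\epsilon\sqrt K)$ of $V$.

The proof has two steps. Lemma~\ref{lem:cancel} shows that averaging removes the dependence on all but $k$ directions. Lemma~\ref{lem:lip} shows that the remaining dependence is Lipschitz, up to a small additive error.

\paragraph{Averaging over nuisance directions}
For a subspace $V$, let $H_V$ be the group of rotations that fix $V$ pointwise, with its Haar probability measure. Put $Q^V_x=\int_{H_V}Q_{Rx}\,dR$. This is the predictive distribution obtained when the component of $x$ orthogonal to $V$ is given a random direction.

\begin{lemma}\label{lem:cancel}
For every $k>0$ there is a subspace $V$ with $\dim V\le k$ such that $\TV(Q_x,Q^V_x)\le\sqrt{K/(2k)}$ for all unit vectors $x$.
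\end{lemma}

We build $V$ greedily. Any input that violates the bound accounts for more than $K/k$ of the divergence, so fewer than $k$ inputs are ever added. The conclusion holds at every input, including those chosen by an adversary.

\paragraph{Regularity in the remaining directions}
The law $Q^V_x$ depends on a unit vector $x$ only through $P_Vx$. Since $f$ is merely measurable, this dependence could appear to be arbitrary. The next lemma rules that out.

\begin{lemma}\label{lem:lip}
Let $V$ be any subspace with $\dim V\le d-3$. For unit vectors $x\notin V$ and $x'$,
\[
\TV(Q^V_x,Q^V_{x'})\le\sqrt K\left(\frac{2}{\sqrt{d-\dim V-1}}+\frac52\,\frac{\|x-x'\|}{\dist(x,V)}\right).
\]
\end{lemma}

To prove it, we tilt $V$ into a second subspace $S$. We then construct two spheres of inputs with a common projection on $S$, whose projections on $V$ are $P_Vx$ and $P_Vx'$. Orthogonally to $S$, each sphere is spread thinly over many directions. By subadditivity of entropy, the ensemble cannot distinguish either sphere from its average under $H_S$. These two averages coincide.

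\paragraph{Degeneracy of the data distribution}
Theorem~\ref{thm:main} identifies the notion of degeneracy that matters for a Bayesian predictor. Define
\[
\Deg(k,s)=\sup_{\dim V\le k}\Pr[\dist(x,V)\le s].
\]
This quantity depends only on the distribution of the inputs.

\begin{corollary}\label{cor:risk}
For an isotropic BNN with $d\ge900K$ and every $\epsilon>0$,
\[
\Adv_\epsilon(Q)\le10\,\Err(Q)+\Deg\big(225K,\;25\,\epsilon\sqrt K\big).
\]
Any $K\ge\cF(Q)$ bounds the divergence. For i.i.d.\ data, with probability at least $1-\eta$, all ensembles satisfy $\Err(Q)\le(\cF(Q)+\log(1/\eta))/n$.
\end{corollary}

Gaussian noise rules out degeneracy, whether it is present in the data or added at test time.

\begin{corollary}\label{cor:noise}
Let $f$ be an isotropic BNN, let $\sigma>0$ and let $\xi\sim\mathcal N(0,I_d)$.
\begin{itemize}
\itemsep0em
\item[(a)] Suppose that $d\ge900K$ and that test inputs have the form $x_0+\sigma\xi$, with $\xi$ independent of $x_0$. Then $\Adv_\epsilon(Q)\le10\,\Err(Q)+e^{-d/7}$ for $\epsilon=\frac{\sigma}{50}\sqrt{d/K}$.
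\item[(b)] Suppose that $d\ge8$, and put $g^\sigma(x)=\E\,g(x+\sigma\xi)$. For all $x,x'\in\R^d$ and every class $y$,
\[
|g^\sigma_y(x)-g^\sigma_y(x')|\le\sqrt{K/d}\,\big(6+8\|x-x'\|/\sigma\big).
\]
\end{itemize}
\end{corollary}

The ball in (a) contains all perturbations of $\ell_\infty$ norm at most $\sigma/(50\sqrt K)$. For a general base classifier, the best slope in (b) is $1/(\sigma\sqrt{2\pi})$. Bayesian averaging improves the resulting radius by a factor of order $\sqrt{d/K}$.

\paragraph{Overparametrized networks on general manifolds}
Corollary~\ref{cor:risk} says nothing when $K$ exceeds $d$ or the data lie in a subspace of small dimension. Overparametrization removes both restrictions, because a wide nonlinear layer spreads the data over many directions. Let
\[
\phi_\theta(x)=\sqrt{2/N}\,\big(\max\{0,\langle\theta_j,x\rangle\}\big)_{j\le N},
\qquad \theta_j\sim\mathcal N(0,I_d)\text{ i.i.d.\ under the prior}.
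\]
We consider $f(x,(\theta,w))=F(\phi_\theta(x),w)$, where $F$ is any isotropic BNN with input dimension $N$ and $w$ is independent of $\theta$ under the prior. The output is an arbitrary constant when $\phi_\theta(x)=0$. For example, $f$ may consist of a ReLU layer, a normalisation and a dense Gaussian layer, followed by any further computation. The ensemble $Q$ is a joint distribution of $(\theta,w)$, so all layers are trained.

\begin{theorem}\label{thm:wide}
There are absolute constants $C,c>0$ with the following property. Let $f$ be as above, let $\KL(Q\|\Pi)\le K$ with $K\ge2$, and let $0<r\le1$. Suppose that $N\ge C(K\log K)^3/r^6$, and put
\[
\epsilon=\frac{c\,r^{3/2}}{\sqrt K\,(\log K)^{3/4}} .
\]
Then there is a union $B$ of at most $CK$ balls of radius $r$ such that $\TV(Q_x,Q_{x'})\le1/4$ for every unit vector $x\notin B$ and every $x'$ with $\|x'-x\|\le\epsilon$.

In particular, if the inputs are unit vectors and each ball of radius $r$ has probability at most $Ar^m$, then $\Adv_\epsilon(Q)\le5\,\Err(Q)+CAKr^m$.
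\end{theorem}

The last hypothesis holds for a bounded density on a compact smooth $m$-dimensional submanifold of the sphere. Holding $CAKr^m$ at a small constant gives a radius of order $K^{-1/2-3/(2m)}$, up to a logarithm. Neither $d$ nor the later layers appear, except through $K$.

\section{Consequences and limitations}
\label{sec:consequences}

We record what these results imply and what they need, before turning to their tightness.
\begin{itemize}
\itemsep0em
\item The bounds are in total variation, so they also protect the ensemble average of any bounded function of the output. An attack below the certified radius cannot substantially change the variance or the mean entropy of the class probabilities. Theorem~\ref{thm:main} applies equally to regression.
\item No limit is taken, and vague priors are allowed. If every class always receives probability at least $\alpha$, the exact posterior has $\cF\le n\log(1/\alpha)$ for every width and prior variance. If the networks that are correct with probability one have prior mass $\omega$, then $\cF\le\log(1/\omega)$ for all $n$, and the radius persists in the large data limit.
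\item Bayes' rule matters only because it keeps the divergence small while fitting the data. Any other ensemble close to an isotropic distribution has the same protection.
\item The guarantee concerns the predictive distribution. It can be estimated to accuracy $O(T^{-1/2})$ from $T$ fresh draws that the attacker does not see. A small fixed set of draws known to the attacker is not protected (Section~\ref{sec:single}).
\item Normalisation is needed, since a network can otherwise depend arbitrarily on $\|x\|$ even when $Q=\Pi$. A convolutional first layer is generally not isotropic. Inequality~\eqref{eq:conditional} below applies after any feature extractor, but we have analysed its geometry only for a dense ReLU layer.
\item The radius decays as $1/\sqrt K$ and our constants are not optimised. We do not claim useful numerical certificates on image benchmarks. Nor do we claim that gradients vanish, since the additive term in \eqref{eq:main} permits small rapid oscillations.
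\end{itemize}

\section{Tightness Results}
\label{sec:tight}

In this section we show that the robustness is created by averaging, that the exceptional set in Theorem~\ref{thm:main} is necessary, and that exact posteriors nearly attain our radius.

\subsection{Attacks on Individual Networks}
\label{sec:single}

Let $\hat y(x,w)$ be the most probable class under $f(x,w)$, with ties broken by index.

\begin{theorem}\label{thm:single}
Let $f$ be an isotropic BNN with $\KL(Q\|\Pi)\le K$, and draw $w\sim Q$ independently of $(x,y)$. For every data distribution and every $\epsilon>0$,
\[
\Pr\big[\hat y(x',w)=y\text{ whenever }\|x'-x\|\le\epsilon\|x\|\big]\le\max_{y_0}\Pr[y=y_0]+\frac{2(K+\log3)}{d\,\epsilon^2}.
\]
\end{theorem}

Once $\epsilon\gg\sqrt{(K+1)/d}$, a posterior draw under attack is essentially no better than a constant classifier. For non-degenerate unit inputs and $1\le K\ll\sqrt d$, this is far below the radius $1/\sqrt K$ of the average. Hence Theorem~\ref{thm:main} could not be obtained by certifying the sampled networks one at a time.

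A fixed average of $T$ independent draws is a single draw from an isotropic BNN with divergence at most $TK$. It is therefore broken once $\epsilon\gg\sqrt{(TK+1)/d}$.

\subsection{Size of the Exceptional Set}

\begin{proposition}\label{prop:tube}
Let $V$ be any subspace of dimension $k<d$, and let $0<\epsilon\le s\le1/2$. There is a binary isotropic BNN with one unit and a Gaussian prior, and a Gaussian ensemble with
\[
\KL(Q\|\Pi)\le k\log(1/s)+200\,s^2/\epsilon^2,
\]
for which the following holds. Every unit vector within distance $s$ of $V$ is, for each of the two classes, within distance $\epsilon$ of a point where that class has predictive probability at least $0.95$.
\end{proposition}

Take $400\le K\le d$ and $s=\epsilon\sqrt K/20\le1/2$. For \emph{every} binary task on the unit sphere, the supremum of $\Adv_\epsilon$ over isotropic BNNs and ensembles of divergence at most $K$ is then at least
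\[
\Deg\Big(\frac{K}{2\log(1/s)},\;\frac{\epsilon\sqrt K}{20}\Big).
\]
Thus the exceptional neighbourhood in Theorem~\ref{thm:main} has the optimal width up to a constant, and the optimal dimension up to a logarithm.

\subsection{Robustness and Evidence for Arbitrary Isotropic Priors}

We next give a task on which the radius is determined for many architectures at once. It contains a weak but predictive feature, an idea familiar from \citep{tsipras,nakkiran}.

Let $d=4p+1$, and write $\R^d$ as an orthogonal sum $\R e\oplus E_+\oplus E_-$ with $\|e\|=1$ and $\dim E_\pm=2p$. In an orthonormal basis of $E_\pm$, let $z_\pm(t)=p^{-1/2}(\cos jt,\sin jt)_{j=1}^{p}$. Fix $0<\delta\le1/3$. Draw $y\in\{\pm1\}$ and $t\in[0,2\pi]$ uniformly and independently, and set
\[
x=\delta y\,e+\sqrt{1-\delta^2}\,z_y(t).
\]
The classes are two smooth closed curves on the unit sphere, at distance more than $\sqrt2$ from each other. By the \emph{Bayesian perceptron} we mean the isotropic BNN that gives probability one to the sign of $\langle w,x\rangle$, with prior $w\sim\mathcal N(0,I_d)$.

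\begin{theorem}\label{thm:tradeoff}
On this task, every isotropic BNN and every ensemble with $\KL(Q\|\Pi)\le K$ satisfy
\begin{align}
\Adv_\epsilon(Q)&\le10\,\Err(Q)+450K/p\qquad\text{for }\epsilon\le1/(50\sqrt K),\label{eq:up}\\
\Adv_{2\delta}(Q)&\ge1-2\,\Err(Q)-3\sqrt{K/p}.\label{eq:down}
\end{align}
If the prior is an isotropic mixture that gives weight $\omega$ to the Bayesian perceptron, then for every sample size the exact posterior has
\begin{equation}\label{eq:evidence}
\cF\le8\,\delta^{-2}\log(16d)+\log(6/\omega).
\end{equation}
\end{theorem}

Fix $\omega$, let $\delta\gg\sqrt{(\log d)/d}$ and let $n\to\infty$. By Corollary~\ref{cor:risk}, the clean error of the exact posterior tends to zero in probability. Its robust radius then lies between $c\,\delta/\sqrt{\log d}$ and $2\delta$, so our bound is attained within a factor $O(\sqrt{\log d})$.

For $\delta=1/3$, the average is robust at a radius of order $1/\sqrt{\log d}$, while its members are broken at a radius of order $\sqrt{(\log d)/d}$. For $\delta=(\log d)/\sqrt d$, the average is itself broken at radius $2\delta$. This remains true whatever robust architectures make up the rest of the mixture.

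\section{Conclusions}

Bayesian averaging is a source of adversarial robustness, and its effect can be quantified without any regularity of the networks being averaged. Under a rotation-invariant prior, the guaranteed radius at an input is its distance to a subspace of dimension $O(K)$, divided by $\sqrt K$. This gives a finite-sample form of the link between vulnerability and degeneracy proposed in \citep{carbone}. It also shows why the protection can be weak: it shrinks as the posterior moves away from the prior.

Three problems remain. The first is to treat convolutional layers, which have a smaller symmetry group. The second is to find the optimal width and the optimal power of $r$ in Theorem~\ref{thm:wide}. The third is to compute the subspace $V$ efficiently, which would give certificates at individual inputs without added noise.

\clearpage
\begin{center}
\textbf{\large Supplementary background and proofs}
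\end{center}

\section{Entropy on the rotation group}
\label{sec:background}

We use Pinsker's inequality $\TV\le\sqrt{\KL/2}$, the data processing inequality, and the Donsker--Varadhan inequality
\begin{equation}\label{eq:dv}
\langle\psi\rangle_Q\le\KL(Q\|\Pi)+\log\langle e^{\psi}\rangle_\Pi .
\end{equation}
Taking $\psi=L\mathbf 1_E$ with $L>0$ shows that
\begin{equation}\label{eq:event}
\Pi(E)\le2e^{-L}\quad\Longrightarrow\quad Q(E)\le(K+\log3)/L .
\end{equation}

For $\psi\ge0$ on a probability space, put $\Ent(\psi)=\int\psi\log\psi-(\int\psi)\log\int\psi$. The following is the entropy form of the Brascamp--Lieb inequality on $\SO(m)$ from \citep[Proposition~9]{barthe}. We include the heat flow proof because we need it for continuous families of directions.

\begin{proposition}\label{prop:bl}
Let $m\ge2$, and let $u$ be a random unit vector in $\R^m$ with $\E\,uu^\top\preceq\lambda I$. Let $\psi\ge0$ be an integrable function on $\SO(m)$ with finite entropy. Let $\psi_u(R)$ be the average of $\psi(RR')$ over the rotations $R'$ that fix $u$. Then
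\[
\E\,\Ent(\psi_u)\le2\lambda\,\Ent(\psi).
\]
\end{proposition}

\begin{proof}
Identify tangent vectors with antisymmetric matrices by left translation, and use the bi-invariant metric $|A|^2=\frac12\mathrm{tr}(A^\top A)$. The projection onto the orthogonal complement of $\{A:Au=0\}$ is $\pi_uA=(Au)u^\top-u(Au)^\top$. Since $Au\perp u$, we have $|\pi_uA|^2=\|Au\|^2$. Hence
\begin{equation}\label{eq:lie}
\E\,|\pi_uA|^2\le\lambda\,\mathrm{tr}(A^\top A)=2\lambda|A|^2 .
\end{equation}

Let $\psi$ be smooth and positive, and write $I(\psi)=\int|\nabla\psi|^2/\psi$. The function $\log\psi_u$ is invariant under right multiplication by the stabiliser of $u$, so its gradient lies in the range of $\pi_u$. The functions $\Delta\log\psi_u$ and $|\nabla\log\psi_u|^2$ have the same invariance, so their integrals against $\psi$ and against $\psi_u$ agree. Integration by parts and Cauchy--Schwarz give
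\[
I(\psi_u)=-\int\psi\,\Delta\log\psi_u=\int\langle\pi_u\nabla\psi,\nabla\log\psi_u\rangle
\le\Big(\int\frac{|\pi_u\nabla\psi|^2}{\psi}\Big)^{1/2}I(\psi_u)^{1/2}.
\]
By \eqref{eq:lie}, $\E\,I(\psi_u)\le2\lambda I(\psi)$. The heat semigroup $e^{t\Delta}$ commutes with $\psi\mapsto\psi_u$. Since $\SO(m)$ is compact and connected, $\Ent(\psi)=\int_0^\infty I(e^{t\Delta}\psi)\,dt$. Integrating in $t$ proves the claim for smooth positive $\psi$.

For general $\psi\ne0$, apply this to $e^{t\Delta}\psi$, whose entropy is at most $\Ent(\psi)$. As $t\to0$ we have $e^{t\Delta}\psi_u\to\psi_u$ in $L^1$. Lower semicontinuity of entropy and Fatou's lemma complete the proof.
\end{proof}

\section{Proofs of the results}
\label{sec:proofs}

\subsection{Lifting the ensemble to the rotation group}

Give the pairs $(w,U)$ the product of $\Pi$ and the Haar probability measure on $\SO(d)$. All densities below are relative to this product. Define
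\[
q(w,U)=\frac{dQ}{d\Pi}(w^U).
\]
Under the product measure, $w^U$ has law $\Pi$. So $q$ is a probability density, $\Ent(q)=\KL(Q\|\Pi)\le K$, and under $q$ the weights $w^U$ have law $Q$.

Let $\nu$ be any probability density of finite entropy. For a unit vector $x$, let $[\nu]_x$ be the law of $(w,Ux)$ under $\nu$. For a subspace $S$, put
\[
\nu_S(w,U)=\int_{H_S}\nu(w,UR)\,dR,\qquad h_\nu(S)=\Ent(\nu_S).
\]
A change of variables gives
\begin{equation}\label{eq:avg}
[\nu_S]_x=\int_{H_S}[\nu]_{Rx}\,dR .
\end{equation}
Since $f(x,w^U)=f(Ux,w)$, the single map $(w,v)\mapsto f(v,w)$ sends $[q]_x$ to $Q_x$ and $[q_V]_x$ to $Q_x^V$. It therefore suffices to bound total variation distances between the lifted laws. We use four facts.

\begin{itemize}
\item[(F1)] \emph{If $S\subset T$, then $0\le h_\nu(S)\le h_\nu(T)\le\Ent(\nu)$ and $\KL(\nu_T\|\nu_S)=h_\nu(T)-h_\nu(S)$.}

Indeed, $\nu_S$ is the conditional expectation of $\nu$, and also of $\nu_T$, given the $H_S$-invariant sets. The inequalities follow from Jensen's inequality. The identity follows from $\int\nu_T\log\nu_S=\int\nu_S\log\nu_S$.

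\item[(F2)] \emph{If $S\subset T$ and $x\in T$ is a unit vector, then $\KL([\nu]_x\,\|\,[\nu_S]_x)\le h_\nu(T)-h_\nu(S)$.}

By \eqref{eq:avg}, $[\nu]_x=[\nu_T]_x$. Apply data processing and (F1).

\item[(F3)] \emph{If $\dim S\le d-2$, then $[\nu_S]_x$ depends on the unit vector $x$ only through $P_Sx$.}

This follows from \eqref{eq:avg}, because $H_S$ is transitive on each sphere centred at the origin in $S^\perp$.

\item[(F4)] \emph{If $\dim S\le d-2$ and $u\in S^\perp$ is a random unit vector with $\E\,uu^\top\preceq\lambda I$, then}
\[
\E\,[h_\nu(S+\R u)-h_\nu(S)]\le2\lambda\,\Ent(\nu).
\]
Fix $(w,U)$ and apply Proposition~\ref{prop:bl} on $H_S\cong\SO(S^\perp)$ to $\psi(R)=\nu(w,UR)$. Here $\int\psi=\nu_S(w,U)$ and $\psi_u(R)=\nu_{S+\R u}(w,UR)$. Integrating over $(w,U)$ gives the bound $2\lambda(\Ent(\nu)-h_\nu(S))$.
\end{itemize}

\subsection{The main theorem}

\begin{proof}[Proof of Lemma~\ref{lem:cancel}]
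Start with $V=\{0\}$. While some unit vector $x$ satisfies $h_q(V+\R x)-h_q(V)>K/k$, replace $V$ by $V+\R x$. By (F1), $h_q$ takes values in $[0,K]$, so fewer than $k$ steps occur. For the final $V$, (F2) gives $\KL([q]_x\|[q_V]_x)\le K/k$ for all unit $x$. Apply Pinsker's inequality.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:lip}]
Put $\nu=q_V$. Then $\Ent(\nu)\le K$, and by (F3) the law $[\nu]_z$ depends only on $P_Vz$. We may therefore assume $P_Vx\ne P_Vx'$.

\emph{Step 1: coordinates.}
Let $e$ be the unit vector in the direction of $P_Vx'-P_Vx$, and let $V_0=V\cap e^\perp$. The vectors $x$ and $x'$ have the same projection $a$ on $V_0$. Put $\ell=\sqrt{1-\|a\|^2}$, which is positive because $x\notin V$. Then
\[
P_Vx=a+\ell\rho\,e,\qquad P_Vx'=a+\ell\rho'e,\qquad -1<\rho<\rho'\le1 .
\]
Define
\[
\bar\rho=\frac{\rho+\rho'}2,\qquad\tau=\frac{\rho'-\rho}{2(1-|\bar\rho|)} .
\]
We have $0<\tau\le1$, because $|\bar\rho|+(\rho'-\rho)/2=\max\{|\rho|,|\rho'|\}\le1$.

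\emph{Step 2: the tilted subspace.}
Fix a unit vector $v\perp V$. Put $\alpha=\sqrt{|\bar\rho|}$ and $\gamma=\sqrt{1-|\bar\rho|}$, and choose $\beta=\pm\alpha$ with $\alpha\beta=\bar\rho$. Define
\[
e'=\alpha e+\gamma v,\qquad e''=\gamma e-\alpha v,\qquad S=V_0+\R e' .
\]
The vectors $e',e''$ are orthonormal and orthogonal to $V_0$, and $\dim S=\dim V$.

Let $u$ be uniform on the unit sphere of $(V+\R v)^\perp$, a space of dimension $m=d-\dim V-1$. For $|t|\le1$, define the random unit vectors
\[
u_t=t\,e''+\sqrt{1-t^2}\,u\in S^\perp,\qquad z_t=a+\ell\beta\,e'+\ell\gamma\,u_t .
\]
The projections of $z_t$ are deterministic:
\[
P_Sz_t=a+\ell\beta\,e',\qquad P_Vz_t=a+\ell\big(\bar\rho+t(1-|\bar\rho|)\big)e .
\]
By the first identity and (F3), the law $\mu=[\nu_S]_{z_t}$ depends on neither $t$ nor $u$. By the second, $[\nu]_{z_{-\tau}}=[\nu]_x$ and $[\nu]_{z_\tau}=[\nu]_{x'}$ for every $u$.

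\emph{Step 3: subadditivity.}
Since $\E u=0$, we have $\E\,u_tu_t^\top\preceq\max\{t^2,1/m\}\,I$. Also $z_t\in S+\R u_t$. Apply (F2) with $t=-\tau$, average over $u$, and apply (F4). This gives
\[
\KL([\nu]_x\|\mu)\le\E\,[h_\nu(S+\R u_{-\tau})-h_\nu(S)]\le2K\max\{\tau^2,1/m\}.
\]
The choice $t=\tau$ gives the same bound for $x'$. By Pinsker's inequality and the triangle inequality,
\begin{equation}\label{eq:tau}
\TV([\nu]_x,[\nu]_{x'})\le2\sqrt K\max\{\tau,m^{-1/2}\}.
\end{equation}

\emph{Step 4: the size of $\tau$.}
Write $\rho=\cos\vartheta$ and $\rho'=\cos\vartheta'$ with $0\le\vartheta'<\vartheta<\pi$. Put $A=\sin\frac{\vartheta+\vartheta'}2$ and $B=\sin\frac{\vartheta-\vartheta'}2$, which are both positive. Then $(\rho'-\rho)/2=AB$, and
\[
|\bar\rho|=\sqrt{(1-A^2)(1-B^2)}\le1-\frac{A^2+B^2}2 .
\]
Hence $\tau\le2AB/(A^2+B^2)$.

The components of $x$ and $x'$ orthogonal to $V$ have norms $\ell\sin\vartheta$ and $\ell\sin\vartheta'$. So $\dist(x,V)=\ell\sin\vartheta\le\ell(A+B)$, and
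\[
\|x-x'\|^2\ge\ell^2(\cos\vartheta-\cos\vartheta')^2+\ell^2(\sin\vartheta-\sin\vartheta')^2=4\ell^2B^2 .
\]
Using $AB\le A^2/4+B^2$, we obtain
\[
\frac{\tau\,\dist(x,V)}{\|x-x'\|}\le\frac{A(A+B)}{A^2+B^2}\le\frac54 .
\]
Substitution into \eqref{eq:tau} proves the lemma.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Take $V$ from Lemma~\ref{lem:cancel}. For unit vectors $x,x'$,
\[
\TV(Q_x,Q_{x'})\le\sqrt{2K/k}+\TV(Q^V_x,Q^V_{x'}).
\]
By (F3), the last term vanishes if $P_Vx=P_Vx'$. This proves the second assertion, and also the first when $V=\{0\}$.

Otherwise $1\le\dim V\le k\le d/4$, so $d-\dim V-1\ge d-2k\ge2k\ge2$. Lemma~\ref{lem:lip} applies, and gives
\[
\TV(Q_x,Q_{x'})\le2\sqrt{2K/k}+\frac52\sqrt K\,\frac{\|x-x'\|}{\dist(x,V)}
\]
for unit vectors with $x\notin V$. Note that $2\sqrt2<3$. For general inputs, apply this to $x/\|x\|$ and $x'/\|x'\|$. These are at distance at most $2\|x-x'\|/\|x\|$, and $\dist(x/\|x\|,V)=\dist(x,V)/\|x\|$.
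\end{proof}

\subsection{The corollaries}

\begin{proof}[Proof of Corollary~\ref{cor:risk}]
Apply Theorem~\ref{thm:main} with $k=225K$. Suppose that $\dist(x,V)>25\epsilon\sqrt K$. Then $\TV(Q_x,Q_{x'})<2/5$ whenever $\|x'-x\|\le\epsilon$. If also $g_y(x)\ge9/10$, then $g_y(x')>1/2$ for all such $x'$. By Markov's inequality, $\Pr[g_y(x)<9/10]\le10\,\Err(Q)$. This proves the risk bound. Clearly $\KL(Q\|\Pi)\le\cF(Q)$.

The last assertion is a standard PAC-Bayesian inequality (see \citep{zhang}), whose proof we recall. Let $L(w)=\prod_if_{y_i}(x_i,w)$ and $b(w)=\E f_y(x,w)$. With the convention $0/0=0$, we have $\E_D\langle L/b^n\rangle_\Pi\le1$. So $\langle L/b^n\rangle_\Pi\le1/\eta$ with probability at least $1-\eta$. On this event, \eqref{eq:dv} gives $n\langle-\log b\rangle_Q\le\cF(Q)+\log(1/\eta)$ for all $Q$. Finally, $-\log b\ge1-b$ and $\langle1-b\rangle_Q=\Err(Q)$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:noise}]
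Let $\dim V\le d/4$ and put $m=d-\dim V\ge3d/4$. For fixed $x_0$, let $Z=\dist(x_0+\sigma\xi,V)^2/\sigma^2$. This is a noncentral chi-squared variable with $m$ degrees of freedom, so $\E e^{-tZ}\le(1+2t)^{-m/2}$ for $t\ge0$.

(a) Taking $t=1$ gives $\Pr[Z\le d/4]\le e^{d/4}3^{-3d/8}\le e^{-d/7}$. Hence $\Deg(d/4,\sigma\sqrt d/2)\le e^{-d/7}$. Apply Corollary~\ref{cor:risk}.

(b) Integrating in $t$ gives $\E Z^{-1}\le1/(m-2)\le2/d$, so $\E Z^{-1/2}\le\sqrt{2/d}$. Apply Theorem~\ref{thm:main} with $k=d/4$ to $x+\sigma\xi$ and $x'+\sigma\xi$. Take expectations and use $5\sqrt2<8$.
\end{proof}

\subsection{Overparametrized networks}

\begin{proof}[Proof of Theorem~\ref{thm:wide}]
Put $k=48^2K$ and $M=\lceil32k\rceil$. We take $c$ small enough that $\epsilon<1$, and $C$ large enough that $N\ge4k$. The constants $c_1,c_2,c_3$ below are positive and absolute.

Call a unit vector $x$ \emph{unstable} if $\TV(Q_x,Q_{x'})>1/4$ for some $x'$ with $\|x'-x\|\le\epsilon$. We show that there are no $M$ unstable points $x_1,\dots,x_M$ with $\|x_i\pm x_j\|\ge r$ for all $i\ne j$. A maximal family with this separation then has fewer than $M$ points. The balls of radius $r$ around these points and their antipodes cover all unstable points, as required. Suppose therefore that such $x_1,\dots,x_M$ exist, and let $x_i'$ witness the instability of $x_i$.

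\emph{Step 1: the features are well conditioned.}
Let $G^\theta$ be the Gram matrix of the vectors $\phi_\theta(x_i)$. Its prior mean $G$ has entries $\kappa(\langle x_i,x_j\rangle)$, where
\[
\kappa(t)=\frac1\pi\Big(\sqrt{1-t^2}+t(\pi-\arccos t)\Big)
\]
is the arc-cosine kernel \citep{cho}. Since $\kappa''(t)=1/(\pi\sqrt{1-t^2})$, we have $\kappa(t)=\sum_lb_lt^l$ on $[-1,1]$, with all $b_l\ge0$ and
\[
b_{2j+2}=\frac{\binom{2j}{j}4^{-j}}{\pi(2j+1)(2j+2)}\ge c_1(j+1)^{-5/2}.
\]
Each matrix $(\langle x_i,x_j\rangle^l)_{ij}$ is positive semidefinite with unit diagonal. Moreover $|\langle x_i,x_j\rangle|\le1-r^2/2$ for $i\ne j$. So for $l\ge2r^{-2}\log(2M)$ the off-diagonal entries have modulus at most $1/(2M)$, and the matrix dominates $I/2$. Summing over these $l$ gives
\[
G\succeq\lambda I,\qquad\lambda=c_2\,r^3(\log K)^{-3/2}\le1 .
\]

Let $\mathcal G$ be the event that all entries of $G^\theta-G$ have modulus at most $\lambda/(2M)$ and that all $\phi_\theta(x_i')$ are nonzero. On $\mathcal G$ we have $G^\theta\succeq\lambda I/2$.

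Under the prior, each entry of $G^\theta$ is an average of $N$ i.i.d.\ variables whose sub-exponential norm is bounded by an absolute constant. By Bernstein's inequality \citep[Corollary~2.8.3]{vershynin}, such an average deviates from its mean by more than $s\le1$ with probability at most $2e^{-c_3Ns^2}$. Therefore
\[
\Pi(\mathcal G^c)\le2M^2\exp\Big(-\frac{c_3N\lambda^2}{4M^2}\Big)+M2^{-N}\le e^{-32K}.
\]
The last step holds for large $C$, since $M=O(K)$ and $N\lambda^2\ge Cc_2^2K^3$. By \eqref{eq:event} and $K\ge2$, we get $Q(\mathcal G^c)\le1/16$.

\emph{Step 2: the features move little.}
Let $v_i$ be the unit vector in the direction of $x_i'-x_i$, and let $\chi_i=\sum_j\langle\theta_j,v_i\rangle^2$. Since $\langle e^{\chi_i/4}\rangle_\Pi=2^{N/2}$, inequality \eqref{eq:dv} gives $\langle\chi_i\rangle_Q\le4K+2N\log2\le2N$. The ReLU is $1$-Lipschitz, so
\[
\big\langle\|\phi_\theta(x_i)-\phi_\theta(x_i')\|^2\big\rangle_Q\le\frac{2\epsilon^2}N\langle\chi_i\rangle_Q\le4\epsilon^2 .
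\]

\emph{Step 3: conditioning on the first layer.}
Let $K_\theta$ be the divergence of $Q(\cdot\mid\theta)$ from the prior on $w$. By the chain rule, $\langle K_\theta\rangle_Q\le K$. Let $D_i(\theta)$ be the total variation distance between the output laws at $x_i$ and $x_i'$ given $\theta$. For $\theta\in\mathcal G$ with $K_\theta<\infty$, Theorem~\ref{thm:main} applied to $F$ gives a subspace $V_\theta\subset\R^N$ of dimension at most $k$ such that
\begin{equation}\label{eq:conditional}
D_i(\theta)\le\sqrt{K_\theta}\left(\frac3{\sqrt k}+\frac{5\,\|\phi_\theta(x_i)-\phi_\theta(x_i')\|}{\dist(\phi_\theta(x_i),V_\theta)}\right)
\end{equation}
whenever $\phi_\theta(x_i)\notin V_\theta$.

Suppose that $j$ of the vectors $\phi_\theta(x_i)$ lie within distance $\sqrt\lambda/2$ of $V_\theta$. All eigenvalues of their Gram matrix are at least $\lambda/2$. By the Eckart--Young theorem, their squared distances to $V_\theta$ sum to at least $(j-k)\lambda/2$. This sum is also at most $j\lambda/4$, so $j\le2k$.

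Use $D_i\le1$ for these indices and \eqref{eq:conditional} for the others. For $Q$-almost every $\theta$,
\[
\frac1M\sum_iD_i(\theta)\le\mathbf 1_{\mathcal G^c}+\frac{2k}M+3\sqrt{\frac{K_\theta}k}
+\frac{10}{M}\sqrt{\frac{K_\theta}\lambda}\sum_i\|\phi_\theta(x_i)-\phi_\theta(x_i')\| .
\]
This inequality no longer involves $V_\theta$, so no measurable selection is needed. Average over $\theta$, using convexity of total variation, Cauchy--Schwarz and Step~2:
\[
\frac1M\sum_i\TV(Q_{x_i},Q_{x_i'})\le\frac3{16}+20\,\epsilon\sqrt{K/\lambda}=\frac3{16}+\frac{20c}{\sqrt{c_2}} .
\]
For $c\le\sqrt{c_2}/320$ the right side is at most $1/4$, a contradiction.

For the risk bound, an attack can succeed only if $x\in B$ or $g_y(x)<4/5$. These events have probabilities at most $CAKr^m$ and $5\,\Err(Q)$.
\end{proof}

\subsection{The tightness results}

\begin{proof}[Proof of Theorem~\ref{thm:single}]
We use L\'evy's inequality \citep[Theorem~14.1.1]{matousek}: if a subset of the unit sphere in $\R^d$ has uniform measure at least $1/2$, then the complement of its Euclidean $s$-neighbourhood has measure at most $2e^{-ds^2/2}$.

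Let $y^*(w)$ be the class whose decision region under $\hat y(\cdot,w)$ has the largest measure on the sphere, with ties broken by index. Then $y^*(w^U)=y^*(w)$, and every other class occupies at most half of the sphere.

Fix $(x,y)$. Let $E$ be the set of $w$ such that $y\ne y^*(w)$ and $\hat y(x',w)=y$ whenever $\|x'-x\|\le\epsilon\|x\|$. If $w^U\in E$, then $\{v:\|v\|=1,\ \hat y(v,w)\ne y\}$ has measure at least $1/2$, and $Ux/\|x\|$ is at distance at least $\epsilon$ from it. For fixed $w$ and Haar-distributed $U$, this has probability at most $2e^{-d\epsilon^2/2}$. Since $w^U$ has law $\Pi$ when $w$ does, $\Pi(E)\le2e^{-d\epsilon^2/2}$.

By \eqref{eq:event}, $Q(E)\le2(K+\log3)/(d\epsilon^2)$. Average over $(x,y)$, and note that $\Pr[y=y^*(w)]\le\max_{y_0}\Pr[y=y_0]$ by independence.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:tube}]
Fix a unit vector $e\perp V$. Let $\Pi=\mathcal N(0,I_d)$ and
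\[
f_+(x,w)=\frac12+\frac12\cos\frac{\langle w,x\rangle}{5s\|x\|},\qquad
Q=\mathcal N\Big(\frac{20s}\epsilon\,e,\;s^2P_V+P_{V^\perp}\Big).
\]
Then $\KL(Q\|\Pi)=200s^2/\epsilon^2+\frac k2(s^2-1-2\log s)$, which satisfies the stated bound.

If $x'$ is a unit vector within distance $2s$ of $V$, then $\langle w,x'\rangle$ has variance $v\le5s^2$ under $Q$. Hence
\[
g_+(x')=\frac12+\frac12\,e^{-v/(50s^2)}\cos\frac{4\langle x',e\rangle}\epsilon,\qquad e^{-v/(50s^2)}\ge0.9 .
\]

Let $x$ be a unit vector within distance $s$ of $V$. Then $\langle x,e\rangle=\sin\vartheta$ with $|\vartheta|\le\pi/6$. Move $x$ along the great circle through $x$ and $e$, by an angle of at most $\epsilon$ in either direction. The resulting points $x'$ are within $\epsilon$ of $x$ and within $2s$ of $V$. The values $\langle x',e\rangle$ cover an interval of length $2\cos\vartheta\sin\epsilon\ge\sqrt3\sin\epsilon>\pi\epsilon/2$. So the cosine takes both values $1$ and $-1$.
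\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:tradeoff}]
The vectors $z_\pm(t)$ have unit norm, and $\E_t\,z_\pm(t)z_\pm(t)^\top\preceq I/(2p)$.

\emph{Proof of \eqref{eq:up}.}
We may assume $450K\le p$, so Corollary~\ref{cor:risk} applies. Let $\dim V\le225K$. If $\dist(x,V)\le1/2$, then $\|P_Vx\|\ge\sqrt3/2$, and so $\|P_Vz_y(t)\|\ge\sqrt3/2-\delta>1/2$. Since $\E\|P_Vz_y(t)\|^2\le225K/(2p)$, this event has probability at most $450K/p$.

\emph{Proof of \eqref{eq:down}.}
For $a,b\in\{\pm1\}$, let $x_{a,b}=\delta a\,e+\sqrt{1-\delta^2}\,z_b(t)$. Apply (F2) and (F4) with $S=\R e$ and $u=z_b(t)$:
\[
\E_t\,\KL\big([q]_{x_{a,b}}\,\big\|\,[q_S]_{x_{a,b}}\big)\le K/p .
\]
By (F3), the second law depends only on $a$. Pinsker's and Jensen's inequalities then give, for each class $y$,
\[
\big|\E_t\,g_y(x_{a,+})-\E_t\,g_y(x_{a,-})\big|\le\sqrt{2K/p}.
\]
Attack the clean input $x_{y,y}$ by moving it to $x_{-y,y}$, at distance $2\delta$. Since $x_{-y,-y}$ is a clean input of class $-y$,
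\[
\E\,g_y(x_{-y,y})\le\E\,g_y(x_{-y,-y})+\sqrt{2K/p}=\Err(Q)+\sqrt{2K/p}.
\]
By Markov's inequality, $\Pr[g_y(x_{-y,y})\ge1/2]\le2\,\Err(Q)+3\sqrt{K/p}$.

\emph{Proof of \eqref{eq:evidence}.}
Let $w\sim\mathcal N(0,I_d)$ and $L=\sqrt{2\log(16d)}$. The functions $\psi_\pm(t)=\langle w,z_\pm(t)\rangle$ are trigonometric polynomials of degree at most $p$. Their values are standard normal and independent of $\langle w,e\rangle$.

Take $8p$ equally spaced values of $t$. With probability at least $1-32p\,e^{-L^2/2}\ge1/2$, both $|\psi_\pm|$ are at most $L$ at all these points. Bernstein's inequality $\|\psi_\pm'\|_\infty\le p\|\psi_\pm\|_\infty$ then gives $\|\psi_\pm\|_\infty\le L+\frac\pi8\|\psi_\pm\|_\infty$, so $\|\psi_\pm\|_\infty\le2L$. If also $\langle w,e\rangle>2L/\delta$, the perceptron is correct at every point of both curves.

For $s\ge0$,
\[
\Pr[\langle w,e\rangle>s]=\frac1{\sqrt{2\pi}}\int_0^\infty e^{-(s+v)^2/2}\,dv\ge\frac{e^{-s^2}}{\sqrt{2\pi}}\int_0^\infty e^{-v^2}\,dv=\frac{e^{-s^2}}{2\sqrt2}.
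\]
Hence $p(D)\ge\frac\omega6\,e^{-4L^2/\delta^2}$ for every sample $D$ from the task. This is \eqref{eq:evidence}.
\end{proof}

\end{document}
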